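\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof That Multiplicative Observation Noise\\ Limits Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Peres, Ranade and Zhai proved that a scalar linear system with a
Gaussian initial state, observed through i.i.d.\ multiplicative noise,
escapes every controller once its growth factor is large enough. They
assume tail and smoothness conditions on the noise density. We prove
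their theorem by one elementary induction over intervals of initial
states. The proof needs no smoothness, and it shows that the
probability of finding the state in a given bounded set decays
exponentially.

Two short additions extend the theorem to every bounded noise density
with finite variance and, for $\mathcal{N}(1,\sigma^2)$ noise,
determine the critical growth factor up to a universal constant factor.
\end{abstract}

\section{Introduction}

The subject of this paper is the system $\mathcal{S}_a$, which starts
from $X_0\sim\mathcal{N}(0,1)$ and evolves by
\begin{equation}\label{eq:system}
\begin{split}
X_{n+1} &= aX_n-U_n,\\
Y_n &= Z_nX_n.
\end{split}
\end{equation}
A controller chooses $U_n$ after seeing $Y_0,\dots,Y_n$ and tries to
keep the state $X_n$ small. It does not see the gains $Z_n$, which are
i.i.d.\ and independent of $X_0$. Ding, Peres, Ranade and
Zhai~\cite{DPRZ} showed, for a class of smooth noise densities, that
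every controller fails when the growth factor $a$ is large. We give a
short proof of their result in the following stronger form.

\begin{thm}\label{thm:intro}
Suppose the $Z_n$ have a bounded density $f$ with
$f(z)=O(|z|^{-1-\delta})$ as $|z|\to\infty$, for some $\delta>0$. Then
there is $a_0<\infty$, depending only on $f$, such that for every
$|a|>a_0$, every control strategy and every $M<\infty$, the probability
$\Prob(|X_n|<M)$ tends to $0$ exponentially fast.
\end{thm}

The main theorem of~\cite{DPRZ} (Thm.~5.1 there) assumes that
$f=e^{-\phi}$ with $\phi$ differentiable, that
$f(z)\le|z|^{-1-\delta}$, that $|z\phi'(z)|\le C_1+C_2\phi(z)$, and
that $\phi'$ obeys a doubling condition. It concludes that, for some
$a$, we have $\Prob(|X_n|<M)\to0$ for all $M$. The first two
assumptions make $f$ bounded, so Thm.~\ref{thm:intro} contains that
theorem, and the last two assumptions can be dropped.
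Thm.~\ref{thm:intro} also contains \cite[Thm.~1.1]{DPRZ}, in which
$\phi$ is a polynomial of even degree with positive leading
coefficient.

Thm.~\ref{thm:main} below gives explicit constants, and
Thm.~\ref{thm:variance} replaces the tail condition by finite variance.
For Gaussian noise the same induction finds the right order of
magnitude of the threshold.

\begin{thm}\label{thm:gauss}
Let $Z_n\sim\mathcal{N}(1,\sigma^2)$ with $\sigma>0$, and put
$a^*=\sqrt{1+1/\sigma^2}$. If $|a|>225\,a^*$, then for every control
strategy and every $M<\infty$, the probability $\Prob(|X_n|<M)$ tends
to $0$ exponentially fast.
\end{thm}

Only the constant $225$ can be improved. Indeed, the linear control
$U_n=aY_n/(1+\sigma^2)$ of \cite[Prop.~3.1]{DPRZ} gives
$\E X_{n+1}^2=(a/a^*)^2\,\E X_n^2$, so it keeps the second moment
bounded whenever $|a|\le a^*$.

\subsection{Model motivation}

The gain $Z_n$ represents effects such as channel fading or timing
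jitter; see~\cite{DPRZ}. The error of such a measurement is
proportional to the state, so a controller that brings the state near
zero is rewarded with more accurate observations. A converse has to
show that this reward cannot compound into faster than exponential
learning of $X_0$.

\subsection{Proof approach}

Fix the target $(-M,M)$ and the time $n$, and integrate the probability
of hitting the target over an interval $I$ of initial states. We show
that this integral is at most $\lambda^n\sqrt{2M|I|}$, where $\lambda$
is a constant multiple of $|a|^{-1/2}$. For the inductive step we cut
$I$ at the points $\pm2^k$. On each piece, we bound the density of the
first observation by an integrable function that does not depend on the
state. Once that observation is fixed, the first control is just a
translation. The piece is therefore mapped to another interval, to
which the inductive hypothesis applies. There may be infinitely many
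pieces, but the square roots of their lengths add up to at most
$9\sqrt{|I|}$.

The idea of localizing the state to a dyadic interval comes
from~\cite{DPRZ}, as does the guiding principle that an observation
reveals little beyond the order of magnitude of the state. There, a
genie discloses a nested sequence of dyadic intervals. The proof
follows the conditional density forward in time, bounds exponential
moments of its log-likelihood ratios, and controls the depth of the
intervals with a martingale. We condition on the \emph{first}
observation instead, and carry a hypothesis that holds for all
intervals and all strategies at once. This makes those three steps
unnecessary.

\subsection{Related work}

The argument of~\cite{DPRZ} is the only earlier proof of the theorem
that we know. Later work on $\mathcal{S}_a$ has studied particular
non-linear controllers~\cite{Won} and unknown noise
parameters~\cite{XR}. For general observation channels, Li et
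al.~\cite{Li} show that second-moment stability requires a directed
information rate of at least $\log|a|$. To use this for
$\mathcal{S}_a$, one would still have to bound that rate.

Our ingredients have precedents in other settings. The induction is a
weighted form of the volume counting behind data-rate theorems; see
\cite{TM}, and the converse for stability in probability
in~\cite{KPRS}. Replacing a family of densities by a common majorant,
at the cost of its integral, is the idea underlying maximal
leakage~\cite{IWK}. Weighing expansion against cutting into countably
many pieces, by means of a fractional power of their lengths, is
familiar from growth lemmas for hyperbolic maps with
singularities~\cite{CZ}. Our proofs do not use any result of these
papers or of~\cite{DPRZ}.

\section{Problem statement}

Throughout, $a\ne0$ and $M>0$ are fixed, and $f$ denotes the density of
the $Z_n$. We do not normalize their mean. The initial state is
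standard Gaussian unless we specify another one.

\begin{defn}
A \textbf{control strategy} is a sequence $u=(u_0,u_1,\dots)$ of Borel
functions $u_n:\R^{n+1}\to\R$. It acts in~\eqref{eq:system} through
$U_n=u_n(Y_0,\dots,Y_n)$.
\end{defn}

When the state is $x\neq0$, the observation has density
\[
q(y\mid x)=\frac1{|x|}\,f\Bigl(\frac yx\Bigr).
\]
We write $|I|$ for the length of an interval $I$.

\section{An impossibility result}\label{sec:converse}

\begin{thm}\label{thm:main}
Suppose that $f(z)\le F(|z|)$ for all $z$, where
$F:[0,\infty)\to[0,\infty)$ is non-increasing and
$L:=\int_\R F(|z|)\,dz<\infty$. Then for every control strategy and
every $n\ge0$,
\[
\Prob(|X_n|<M)\le3\sqrt M\,\biggl(\frac{18L}{\sqrt{|a|}}\biggr)^{n}.
\]
\end{thm}

Thm.~\ref{thm:intro} follows, with $a_0=(18L)^2$, by taking $F(t)$ to
be a large multiple of $(1+t)^{-1-\delta}$.

\subsection{Definitions}

Let $p_n(u,x)$ be the probability that $|X_n|<M$ when the system starts
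from $X_0=x$ and follows the strategy $u$. For $y\in\R$, let $u^y$ be
the strategy that remains after the first observation has taken the
value $y$:
\[
u^y_n(y_0,\dots,y_n)=u_{n+1}(y,y_0,\dots,y_n).
\]
Under $u^y$, the state $X_n$ is a Borel function of
$(y,X_0,Z_0,\dots,Z_{n-1})$, so $p_n(u^y,x)$ is jointly measurable in
$(y,x)$. Since $(Z_1,Z_2,\dots)$ is a copy of $(Z_0,Z_1,\dots)$ that is
independent of $Y_0=Z_0x$, conditioning on $Y_0$ gives
\begin{equation}\label{eq:firststep}
p_{n+1}(u,x)=\int_\R q(y\mid x)\,p_n\bigl(u^y,\,ax-u_0(y)\bigr)\,dy
\qquad(x\ne0).
\end{equation}

A \textbf{cell} is an interval $\pm[2^k,2^{k+1})$ with
$k\in\mathbb{Z}$. The cells partition $\R\setminus\{0\}$, and $J$
always denotes a cell.

\subsection{Preliminary estimates for the cells}

The first lemma bounds the cost of cutting an interval along the cells.

\begin{lem}\label{lem:cut}
With $C=9$, every bounded interval $I$ satisfies
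\begin{equation}\label{eq:cut}
\sum_J\sqrt{|I\cap J|}\le C\sqrt{|I|}.
\end{equation}
\end{lem}

\begin{proof}
A cell that meets $I$ without lying in $I$ contains an endpoint of $I$.
There are at most two such cells, and they contribute at most
$2\sqrt{|I|}$. The cells that lie in $I$ have lengths $2^k\le|I|$, and
each length occurs at most twice. They contribute at most
$2\sqrt{|I|}\sum_{j\ge0}2^{-j/2}\le7\sqrt{|I|}$.
\end{proof}

The second lemma bounds the cost of ignoring where the state lies
within its cell.

\begin{lem}\label{lem:majorant}
With $K=2L$, every cell $J$ has a function $g_J$ such that
\begin{equation}\label{eq:majorant}
q(y\mid x)\le g_J(y)\quad\text{for all }x\in J,\ y\in\R,
\qquad\text{and}\qquad\int_\R g_J(y)\,dy\le K.
\end{equation}
\end{lem}

\begin{proof}
If $J=\pm[r,2r)$, take $g_J(y)=r^{-1}F\bigl(|y|/(2r)\bigr)$. This
bounds $q(y\mid x)$ because $F$ is non-increasing, and its integral is
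$2L$.
\end{proof}

\subsection{Proof of the main result}\label{sec:induction}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Put $\lambda=CK/\sqrt{|a|}$. We show by induction on $n$ that, for
every strategy $u$ and every bounded interval $I$,
\begin{equation}\label{eq:claim}
\int_Ip_n(u,x)\,dx\le\lambda^n\sqrt{2M|I|}.
\end{equation}
For $n=0$, the left side is at most $\min(2M,|I|)\le\sqrt{2M|I|}$.

Assume~\eqref{eq:claim} for $n$, and fix a cell $J$. For each $y$, the
map $x\mapsto ax-u_0(y)$ sends $I\cap J$ onto an interval of length
$|a|\,|I\cap J|$. A change of variables and the inductive hypothesis
for $u^y$ give
\[
\int_{I\cap J}p_n\bigl(u^y,\,ax-u_0(y)\bigr)\,dx
\le\frac{\lambda^n}{|a|}\sqrt{2M\,|a|\,|I\cap J|}
=\frac{\lambda^n}{\sqrt{|a|}}\sqrt{2M|I\cap J|}.
\]
Multiply by $g_J(y)$ and integrate over $y$. By~\eqref{eq:firststep},
\eqref{eq:majorant} and Tonelli's theorem,
\[
\int_{I\cap J}p_{n+1}(u,x)\,dx
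\le\frac{K\lambda^n}{\sqrt{|a|}}\sqrt{2M|I\cap J|}.
\]
Summing over $J$ with~\eqref{eq:cut} proves~\eqref{eq:claim} for $n+1$.

Finally, the standard Gaussian density $\gamma$ satisfies
$\sum_{j\in\mathbb{Z}}\max_{[j,j+1]}\gamma\le2\gamma(0)+1<2$.
Applying~\eqref{eq:claim} to each interval $[j,j+1]$, we obtain
\begin{equation}\label{eq:final}
\Prob(|X_n|<M)=\int_\R\gamma(x)\,p_n(u,x)\,dx
\le2\sqrt{2M}\,\lambda^n
\le3\sqrt M\,\biggl(\frac{CK}{\sqrt{|a|}}\biggr)^{n}.
\end{equation}
Since $CK=18L$, this is the stated bound.
\end{proof}

\begin{remark}
Suppose $\lambda<1$. By~\eqref{eq:final} and the Borel--Cantelli lemma,
$|X_n|\to\infty$ almost surely. Moreover, $\Prob(|X_n|<M)\to0$ when
$X_0$ has an arbitrary density $\rho$. Indeed, \eqref{eq:claim} bounds
this probability by
\[
\Prob\bigl(|X_0|>R\text{ or }\rho(X_0)>R\bigr)+R\,\lambda^n\sqrt{4MR},
\]
and we may let $n\to\infty$ and then $R\to\infty$.
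\end{remark}

\section{Two refinements}

The proof of the theorem of~\cite{DPRZ} is now complete. This section
proves the two additional results.

\subsection{Bounded densities with finite variance}

The base of the exponential in Thm.~\ref{thm:main} tends to $0$ as
$|a|\to\infty$, so the bound can absorb a change of the noise
distribution.

\begin{thm}\label{thm:variance}
Suppose that $f$ is bounded and $\E Z_0^2<\infty$, and put
$B=\pi(1+\E Z_0^2)\sup f$. Then for every control strategy and every
$n\ge0$,
\[
\Prob(|X_n|<M)^2\le3\sqrt M\,\biggl(\frac{18B}{\sqrt{|a|}}\biggr)^{n}.
\]
In particular, the conclusion of Thm.~\ref{thm:intro} holds with
$a_0=(18B)^2$.
\end{thm}

\begin{proof}
Keep the strategy and the law of $X_0$, and let $\mathbb{Q}$ be the
measure under which the $Z_i$ instead have the Cauchy density
$c(z)=1/(\pi(1+z^2))$. The event $A=\{|X_n|<M\}$ is determined by
$X_0,Z_0,\dots,Z_{n-1}$. By the Cauchy--Schwarz inequality,
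\[
\Prob(A)^2
=\biggl(\E_{\mathbb{Q}}\biggl[\mathbf{1}_A\prod_{i=0}^{n-1}
\frac{f(Z_i)}{c(Z_i)}\biggr]\biggr)^{2}
\le\mathbb{Q}(A)\biggl(\int_\R\frac{f(z)^2}{c(z)}\,dz\biggr)^{n}
\le\mathbb{Q}(A)\,B^n.
\]
Now bound $\mathbb{Q}(A)$ by Thm.~\ref{thm:main}, with $F=c$ and $L=1$.
\end{proof}

\subsection{Gaussian noise}

Section~\ref{sec:induction} derives~\eqref{eq:final} for any countable
partition of $\R\setminus\{0\}$ into intervals that
satisfies~\eqref{eq:cut} and~\eqref{eq:majorant}, whatever the values
of $C$ and $K$. We may therefore match the width of the cells to the
noise level.

\begin{proof}[Proof of Thm.~\ref{thm:gauss}]
Let $\epsilon=1/a^*$, so that $\epsilon\le\min(1,\sigma)$. Take as
cells the intervals $J=\pm[r,(1+\epsilon)r)$ with $r=(1+\epsilon)^k$,
$k\in\mathbb{Z}$. For $x\in J$ we have $r\le|x|\le2r$.

We first check~\eqref{eq:cut}. Since
$|J|=\epsilon r\ge\epsilon|x|/2$ for $x\in J$,
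\[
\sum_{J\subseteq I}\sqrt{|J|}
=\sum_{J\subseteq I}\int_J\frac{dx}{\sqrt{|J|}}
\le\sqrt{\frac2\epsilon}\int_I\frac{dx}{\sqrt{|x|}}
\le\sqrt{\frac2\epsilon}\int_{-|I|/2}^{|I|/2}\frac{dx}{\sqrt{|x|}}
=4\sqrt{\frac{|I|}\epsilon}.
\]
At most two other cells meet $I$, and they add at most $2\sqrt{|I|}$.
Hence~\eqref{eq:cut} holds with $C=6/\sqrt\epsilon=6\sqrt{a^*}$.

Next, $q(\cdot\mid x)$ is the density of $\mathcal{N}(x,\sigma^2x^2)$.
For $x\in J$ it is bounded by
\[
g_J(y)=\frac1{\sqrt{2\pi}\,\sigma r}
\exp\biggl(-\frac{\operatorname{dist}(y,J)^2}{2(2\sigma r)^2}\biggr).
\]
Integrating separately over $J$ and its complement gives
$\int_\R g_J=\epsilon/(\sqrt{2\pi}\,\sigma)+2\le5/2$.
Hence~\eqref{eq:majorant} holds with $K=5/2$, and~\eqref{eq:final}
becomes
\[
\Prob(|X_n|<M)\le3\sqrt M\,\biggl(\frac{225\,a^*}{|a|}\biggr)^{n/2}.
\qedhere
\]
\end{proof}

\section{Conclusion}

The converse of Ding, Peres, Ranade and Zhai rests on two facts: the
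observation densities on a dyadic cell have a common majorant of
bounded integral, and cutting an interval along the cells increases the
sum of the square roots of the lengths by a bounded factor. For
$\mathcal{N}(1,\sigma^2)$ noise, the same argument reduces the
exponential gap between achievability and converse noted
in~\cite{DPRZ} to a factor of $225$, uniformly in $\sigma$. We have not
optimized this constant, and we do not determine the exact critical
growth factor.

\begin{thebibliography}{9}

\bibitem{CZ}
N.~Chernov and H.-K. Zhang.
On statistical properties of hyperbolic systems with singularities.
\emph{J. Stat. Phys.}, 136:615--642, 2009.

\bibitem{DPRZ}
J.~Ding, Y.~Peres, G.~Ranade, and A.~Zhai.
When multiplicative noise stymies control.
\emph{Ann. Appl. Probab.}, 29(4):1963--1992, 2019.
Statements and numbering are quoted from arXiv:1612.03239.

\bibitem{IWK}
I.~Issa, A.~B. Wagner, and S.~Kamath.
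An operational approach to information leakage.
\emph{IEEE Trans. Inform. Theory}, 66(3):1625--1657, 2020.

\bibitem{KPRS}
V.~Kostina, Y.~Peres, G.~Ranade, and M.~Sellke.
Exact minimum number of bits to stabilize a linear system.
arXiv:1807.07686, 2018.

\bibitem{Li}
M.~Li, F.~Liu, Y.~Xiong, J.~Xu, and T.~Liu.
Sensing-limited control of noiseless linear systems under nonlinear
observations.
arXiv:2601.12782, 2026.

\bibitem{TM}
S.~Tatikonda and S.~Mitter.
Control under communication constraints.
\emph{IEEE Trans. Automat. Control}, 49(7):1056--1068, 2004.

\bibitem{Won}
M.~Won.
Distributional interpretation of control strategies for a
multiplicative observation noise system.
Technical Report UCB/EECS-2023-245, University of California, Berkeley,
2023.

\bibitem{XR}
E.~Xu and G.~Ranade.
Control of dynamical systems with multiplicative observation noise with
unknown distribution parameters.
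\url{https://hdl.handle.net/2142/130320}, 2025.

\end{thebibliography}

\end{document}
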